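# A Sharp Domain Growth Threshold for the Almost-Sure Blockwise Bootstrap under Infill Sampling

Claude

*Autonomous unpublished manuscript*

We study how fast a sampling region must grow for the spatial blockwise bootstrap of the empirical process to converge almost surely under infill. The field is stationary on $\mathbb R^d$ and continuous in probability, with a continuous marginal distribution and mixing coefficient $\alpha(k;b)=O(k^{-\tau}b^\theta)$. The $n$-th region has linear size $\lambda_n$, and the blocks have side $\lambda_n^{\beta+o(1)}$, $0<\beta<1$. For $\tau>d(1+\theta)$, we show that the bootstrap converges almost surely if $\limsup \log n/(\log\lambda_n)^2$ is below an explicit constant. Above that constant it fails almost surely for some field with continuous sample paths, provided that the mesh sizes are distinct and one coordinate of the grid offset avoids a countable set. The constant changes form at $\beta=1/2$ and at $\beta=5/6$. The counterexample holds in the wider range $\tau>d$, $0\le\theta<\tau/d$.

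*Keywords and phrases:* Almost-sure convergence, infill asymptotics, maximal correlation, Poisson process, resampling, strongly mixing random field.

## 1 Introduction

Suppose that a stationary random field (r.f.) is observed on a grid of mesh $h_n\to0$ inside a region of linear size $\lambda_n\to\infty$. Zhu and Lahiri (2002) show that the blockwise bootstrap reproduces the Gaussian limit of the empirical process almost surely. They require a mixing exponent $\tau>77d$, and a larger one for large blocks. They also require
$$\sum_n\lambda_n^{-\zeta d}<\infty\quad\text{for every }\zeta>1. \tag{1.1}$$

Condition (1.1) enters their proof through the Borel–Cantelli lemma, so one may suspect that it is removable. However, a change of mesh can replace every sampling site while the region hardly grows, and each new grid gives the bootstrap another opportunity to fail. The same difficulty is known for Riemann sums. They converge almost everywhere along nested grids (Jessen, 1934), but need not do so along all meshes $1/n$ (Rudin, 1964). On the other hand, the mixing condition constrains all grids jointly, so failures on different grids cannot be arranged at will.

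We find that the critical growth has the form $\lambda_n=\exp\sqrt{A\log n}$. This is slower than every power of $n$ and faster than every power of $\log n$. When $\tau>d(1+\theta)$, we determine the critical $A$ exactly for all designs with distinct meshes and a generic offset. Thus (1.1) can be weakened greatly, but it cannot be dropped, even for fields that mix faster than every polynomial.

For time series, almost-sure validity of the bootstrapped empirical process is studied by Bühlmann (1994), Naik-Nimbalkar and Rajarshi (1994) and Peligrad (1998). There the samples are nested and the present question does not arise. Lahiri and Zhu (2006) treat block resampling for randomly located sites. Our positive result controls many statistics simultaneously. In that respect it is related to the maximal laws of large numbers of Hill (2025), and to the results of Dedecker et al. (2026) for large function classes under geometric mixing. We know of no earlier lower bound on the domain growth needed by the spatial bootstrap.

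Several tools are borrowed. Building a mixing counterexample from independent layers is a standard device (cf. Bradley, 2007). Our Poisson calculation is related to the work of Chang and Chen (2024) on maximal correlations of processes. The dimension-free covariance inequality used in Lemma 4.3 goes back to Dehling and Philipp (1982), and the squaring of probabilities in that lemma is familiar from renormalization arguments.

Section 2 gives the framework, Section 3 states the results, and Section 4 contains the proofs.

## 2 Framework and Assumptions

We work in the setting of Zhu and Lahiri (2002), without (1.1).

### 2.1 Random Field

- (A.1) The r.f. $\{Z(s):s\in\mathbb R^d\}$ is strictly stationary and continuous in probability, and $G(z)\equiv P(Z(0)\le z)$ is continuous.

Fix an integer $p\ge1$. Let $\mathfrak R_p(b)$ consist of the unions of at most $p$ axis-parallel cubes of total volume at most $b$. For $\sigma$-fields $\mathcal A,\mathcal A'$, let $\alpha(\mathcal A,\mathcal A')$ be the supremum of $|P(E\cap E')-P(E)P(E')|$ over $E\in\mathcal A$, $E'\in\mathcal A'$. Let $\rho(\mathcal A,\mathcal A')$ be their maximal correlation, so that $\alpha\le\rho$.

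Write $\mathcal F(S)=\sigma(Z(s):s\in S)$. Define $\alpha(k;b)$ as the supremum of $\alpha(\mathcal F(S_1),\mathcal F(S_2))$ over $S_1,S_2\in\mathfrak R_p(b)$ at $\ell^1$-distance at least $k$. Define $\rho(k;b)$ likewise. Throughout,
$$\tau>d,\qquad 0\le\theta<\tau/d,\qquad a\equiv\tau/d-\theta>0 .$$

- (A.2) $\alpha(k;b)\le \text{const.}\,k^{-\tau}b^\theta$ for all $k,b\ge1$.

### 2.2 Asymptotic Framework

- (A.3) $R_0\subset(-1/2,1/2]^d$ is open, connected and contains the origin. Its boundary can be covered by $O(\epsilon^{1-d})$ cubes of side $\epsilon$ as $\epsilon\to0$.
- (A.4) $\lambda_n$ is nondecreasing, $\lambda_n\to\infty$, and $h_n\to0$.

Fix an offset $c=(c_1,\dots,c_d)\in(0,1)^d$. The $n$-th region is $R_n=\lambda_nR_0$, and the sampling sites are $\mathcal S_n=R_n\cap h_n(\mathbb Z^d+c)$. We measure the slowness of growth by
$$\Gamma\equiv\limsup_{n\to\infty}\frac{\log n}{(\log\lambda_n)^2}.$$
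Under (1.1), $\Gamma=0$.

### 2.3 Blockwise Bootstrap

- (A.5) The block side $\ell_n$ is an integer multiple of $h_n$, $\ell_n\to\infty$, and $\limsup\log\ell_n/\log\lambda_n\le\beta$, where $0<\beta<1$.

For $k\in\mathbb Z^d$, let $\mathcal B_k=(\mathcal S_n-\ell_nk)\cap[0,\ell_n)^d$, and let $\mathcal K_n=\{k:\mathcal B_k\neq\emptyset\}$. Put
$$\mathcal T_n=\{t\in h_n\mathbb Z^d:t+[0,\ell_n)^d\subset R_n\}.$$
Draw $t_k^*$, $k\in\mathcal K_n$, independently and uniformly from $\mathcal T_n$, and set
$$F_n^*(z)=\frac1{|\mathcal S_n|}\sum_{k\in\mathcal K_n}\sum_{s\in t_k^*+\mathcal B_k}1\{Z(s)\le z\},\qquad \xi_n^*=\lambda_n^{d/2}(F_n^*-E_*F_n^*).$$
Here $P_*$, $E_*$ and $\mathrm{Var}_*$ are conditional on the field.

By (A.3), each of $h_n^d|\mathcal S_n|$, $h_n^d|\mathcal T_n|$ and $\ell_n^d|\mathcal K_n|$ is asymptotic to $|R_0|\lambda_n^d$. All but a vanishing fraction of the blocks are *full*, meaning that $\mathcal B_k=\mathcal B_0$.

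## 3 Main Results

Define
$$\varphi(\beta)=\begin{cases}(1-\beta)^2,&0\le\beta\le1/2,\\ 1/4,&1/2\le\beta\le5/6,\\ (1-\beta)(3\beta-1),&5/6\le\beta<1,\end{cases}
\qquad \Gamma_c=\frac{d(\tau-\theta d)}{2\log2}\,\varphi(\beta).$$
The function $\varphi$ is continuous and nonincreasing.

### 3.1 Failure of the Bootstrap for Slowly Growing Domains

**Theorem 3.1** *Let $p\ge1$, $\tau>d$ and $0\le\theta<\tau/d$. Suppose that (A.3)–(A.5) hold with $\log\ell_n/\log\lambda_n\to\beta$. Suppose also that the $h_n$ are distinct and that $c_1$ lies outside the countable field $\mathbb Q(h_1,h_2,\dots)$. If $\Gamma>\Gamma_c$, there is a r.f. with continuous sample paths that satisfies (A.1) and*
$$\rho(k;b)\le\text{const.}\,k^{-\tau}b^\theta,\qquad k,b\ge1,$$
*such that, with probability one, the sequence of $P_*$-laws of $\xi_n^*(0)$ is not tight.*

The range of $(\tau,\theta,p)$ includes all the mixing assumptions of Zhu and Lahiri (2002). The condition on the design holds, for example, when $h_n=1/n$ and $c_1$ is irrational.

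The three branches of $\varphi$ come from three kinds of anomaly, each planted on one grid in a region of volume about $N$.

- For $\beta<1/2$, a strong bias covers volume about $N^{1-\beta}$ and spans many blocks.
- For $1/2<\beta<5/6$, a strong bias covers volume about $N^{1/2}$ and fits inside one block.
- For $\beta>5/6$, a faint bias of size about $N^{1/2-\beta}$ covers a whole block.

### 3.2 Almost-Sure Weak Convergence up to the Threshold

Let $\mathcal W$ be the centered Gaussian process with
$$\mathrm{Cov}(\mathcal W(z),\mathcal W(z'))=|R_0|^{-1}\int_{\mathbb R^d}\mathrm{Cov}\big(1\{Z(0)\le z\},1\{Z(s)\le z'\}\big)\,ds.$$
This is the limit of the original empirical process in Theorem 3.1 of Zhu and Lahiri (2002), which assumes $\tau>2d$.

**Theorem 3.2** *Suppose that (A.1)–(A.5) hold for some $p\ge1$, with $\tau>d(1+\theta)$. If $\Gamma<\Gamma_c$, then $\mathcal W$ has a continuous version and, with probability one, $\xi_n^*\xrightarrow{\mathcal D}\mathcal W$ in $D[-\infty,\infty]$ under $P_*$.*

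Hence, for $\tau>d(1+\theta)$, the constant $\Gamma_c$ cannot be improved in either theorem, and it does not depend on the number $p$ of cubes. We make no claim when $\Gamma=\Gamma_c$. For $\tau\le d(1+\theta)$, we prove only the counterexample.

### 3.3 Applications

**Example 3.1** Let $d=2$, $\theta=0$, $\tau>2$ and $h_n=1/n$, with $c_1$ irrational. Take the customary block size $\ell_n\asymp\lambda_n^{1/2}$, and let $\lambda_n=\exp\sqrt{A\log n}$. If $A>4\log2/\tau$, the bootstrap converges almost surely for every field satisfying (A.1)–(A.2). If $A<4\log 2/\tau$, it fails almost surely for some such field.

**Corollary 3.1** *Under the design assumptions of Theorem 3.1, suppose that $\Gamma=\infty$, as happens when $\lambda_n$ is a power of $\log n$. Then the counterexample can be chosen so that $\sup_b\rho(k;b)=O(k^{-\tau})$ for every $\tau$ and every $p$.*

**Corollary 3.2** *Suppose that (A.1)–(A.5) hold with $\tau>d(1+\theta)$. Whatever the value of $\Gamma$, the $P_*$-law of $\xi_n^*$ converges weakly to the law of $\mathcal W$ in probability.*

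In this range, therefore, the threshold separates almost-sure validity from validity in probability.

## 4 Proofs

We write "const." for a positive constant that may depend on any fixed parameter.

### 4.1 Proof of Theorem 3.1

We use two standard facts.

- (F1) If the $\sigma$-fields $\mathcal A_r\vee\mathcal A_r'$, $r\ge0$, are independent, then $\rho(\bigvee\mathcal A_r,\bigvee\mathcal A_r')=\sup_r\rho(\mathcal A_r,\mathcal A_r')$. This is the Csáki–Fischer theorem (Bradley, 2007, Chapter 6).
- (F2) Let $\Pi$ be a Poisson process with $\sigma$-finite intensity $\mu$, and put $D_\zeta F=F(\Pi+\delta_\zeta)-F(\Pi)$. For square-integrable $F,F'$ and $f\ge0$, we have the Poincaré inequality, the Fock space identity and the Mecke formula (Last and Penrose, 2018, Chapters 4 and 18):
$$\mathrm{Var}\,F\le E\int(D_\zeta F)^2\mu(d\zeta),\qquad \mathrm{Cov}(F,F')=\sum_{j\ge1}\frac{\langle ED^jF,ED^jF'\rangle_{L^2(\mu^j)}}{j!},$$
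$$E\sum_{\zeta\in\Pi}f(\zeta,\Pi)=\int Ef(\zeta,\Pi+\delta_\zeta)\,\mu(d\zeta).$$

#### Lemmas for the Construction

We shall plant rare biased cubes in the field. To preserve mixing, we also plant fragments of such cubes at much higher rates, so that seeing one part of a cube says little about the rest. The first lemma supplies the rates.

Let $L=2^J$ and $1\le V\le L^d$. A *pattern* is a nonempty union $P$ of half-open lattice unit cubes in $P_0=[0,L)^d$.

**Lemma 4.1** *For $J$ large, depending on $d,p,\tau,\theta$, there is a measure $\nu$ on the patterns of volume at least $V$ with the following properties.*

*(i) $\sum_P|P|\,\nu(P)\le\delta_0\equiv L^{-2\tau-2}$.*

*(ii) $\log\nu(P_0)\ge-\dfrac{a}{2\log2}\big[(\log L^d)^2-(\log V)^2\big]-\text{const.}\,J^{3/2}$.*

*(iii) Let $S_1,S_2$ be at distance $k>d$. Suppose that each is a union of at most $p$ half-open cubes, every cube having volume at most $b$, where $b\ge1$. For $l=1,2$, let $f_l(P)$ depend only on $P\cap S_l$ and vanish when $|P\cap S_l|<V$. Then*
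$$\Big|\int f_1f_2\,d\nu\Big|\le J^{-1}k^{-\tau}b^\theta\,\|f_1\|_{L^2(\nu)}\|f_2\|_{L^2(\nu)}.$$

**Proof:** For $0\le i<J$, call a dyadic cube of side $2^i$ an $i$-cube. Let $n_i(P)$ count the $i$-cubes occupied by $P$, that is, meeting $P$. With $n^\circ=2^{d+1+\tau/(ad)}p$, put
$$w(P)=|P|^{-\sqrt J}\prod_{i=0}^{J-1}n_i(P)^{-ad}\min\{n_i(P),n^\circ\}^{-\theta d}.$$

*Fragments.* Fix $P$, a coordinate and a scale $i$. Slice $P_0$ into layers of width $2^i$ in that coordinate. For $r=1,\dots,J$, mark the first layer at which the running count of occupied $i$-cubes reaches $rn_i(P)/J$. Place cuts at $0$, at $L$, and at both faces of every marked layer. Each resulting slab either is a single layer or contains at most $n_i(P)/J$ occupied $i$-cubes.

Pooling over $i$ gives at most $4J^2$ cuts in each coordinate. A *fragment* of $P$ is a nonempty intersection of $P$ with a union of at most $p$ boxes whose faces lie at these cuts. There are at most $A=(4J^2)^{2dp}$ fragments.

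Let $S$ be a union of at most $p$ cubes that meets $P$. Intersect each cube with $P_0$ and move its faces outward to the nearest cuts. This gives a fragment $P[S]$ with $P\cap S\subset P[S]\subset P$. Rounding a cube with the scale-$i$ cuts alone would give a larger box. The additional $i$-cubes in that box lie in at most $2d$ slabs, none of which is a single layer. Hence
$$n_i(P[S])\le n_i(P;S)+\epsilon\,n_i(P),\qquad\epsilon=2dp/J, \tag{4.1}$$
where $n_i(P;S)$ counts the occupied $i$-cubes that meet $S$.

*The measure.* Let $\pi(P)$ be the sum of $(2A)^{-t}$ over all chains $P_0,P_1,\dots,P_t=P$, $t\ge0$, in which each term is a fragment of its predecessor. Then $\pi(P_0)\ge1$, $\sum_P\pi(P)\le2$, and
$$\sum_{P:\ P'\text{ is a fragment of }P}\pi(P)\le2A\,\pi(P'). \tag{4.2}$$
If $|P|\ge V$, then $n_i(P)\ge\max\{1,V2^{-id}\}$. Comparing the resulting sum of logarithms with an integral gives
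$$w(P)\le w^\circ\equiv\exp\{-a(\log V)^2/(2\log2)\}.$$
For such $P$, define $\nu(P)=\delta_0L^{-d}w(P)\pi(P)/(2w^\circ)$. Property (i) is immediate, and (ii) follows from $n_i(P_0)=2^{d(J-i)}$.

*Property (iii).* Only patterns with $|P\cap S_l|\ge V$ for both $l$ contribute, so we may assume $k\le dL$. For such a pattern, put $P^l=P[S_l]$. Then $|P^l|\ge V$ and $f_l(P^l)=f_l(P)$.

Consider the factors of $w(P)/\sqrt{w(P^1)w(P^2)}$. Each is at most one. If $d2^i<k$, no $i$-cube meets both $S_1$ and $S_2$, so (4.1) gives
$$\sqrt{n_i(P^1)n_i(P^2)}\le(1/2+\epsilon)\,n_i(P).$$
The $i$-th factor is then at most $(1/2+\epsilon)^{ad}$. Taking $i=0$ also shows that the volume factor is at most $(2/3)^{\sqrt J}$.

If in addition $2^{id}\ge b$, the $i$-th factor is at most $(1/2+\epsilon)^\tau$. For $n_i(P)\le n^\circ$, this holds because $ad+\theta d=\tau$. For $n_i(P)>n^\circ$, we have $n_i(P;S_l)\le2^dp$, so (4.1) gives $n_i(P^l)/n_i(P)\le2^{-\tau/(ad)}$.

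At least $\log_2(k/d)$ scales satisfy $d2^i<k$, and at most $1+d^{-1}\log_2b$ scales satisfy $2^{id}<b$. Since $(1+2\epsilon)^J$ is bounded,
$$\frac{w(P)}{\sqrt{w(P^1)w(P^2)}}\le\rho_0\equiv\text{const.}\,(2/3)^{\sqrt J}k^{-\tau}b^\theta.$$
The Cauchy–Schwarz inequality over the contributing patterns, followed by (4.2), yields
$$\Big|\int f_1f_2\,d\nu\Big|\le\rho_0\prod_{l=1}^2\Big(\sum_P f_l(P^l)^2\,\frac{w(P^l)}{w(P)}\,\nu(P)\Big)^{1/2}\le2A\rho_0\|f_1\|\|f_2\|.$$
As $A$ is polynomial in $J$, this proves (iii). $\square$

We now add an auxiliary coordinate, which will let different grids see different anomalies. Let $\mathbb T$ be a circle of circumference $T\ge2$, and let $\omega\in\mathbb R$. Let $\Pi$ be a Poisson process of *particles* $\zeta=(P,y,u)$, where $y\in\mathbb R^d$ and $u\in\mathbb T$, with intensity $\mu=\nu\otimes dy\otimes du$. The particle $\zeta$ occupies $E_\zeta=(y+P)\times[u,u+1)$.

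With an independent Gaussian white noise $W$ on $\mathbb R^d\times\mathbb T$, define
$$X(E)=W(E)+V^{-1/2}\sum_{\zeta\in\Pi}|E\cap E_\zeta|,\qquad \Xi(s)=X\big((s+[0,1)^d)\times[\omega s_1,\omega s_1+1)\big).$$
The law of $X$ is translation invariant, so $\Xi$ is stationary. The Brownian sheet is continuous and the particles are locally finite, so $\Xi$ has a continuous version.

**Lemma 4.2** *For $J$ large, uniformly in $V,T,\omega$, the field $\Xi$ satisfies $\rho(k;b)\le k^{-\tau}b^\theta$ for $k\ge4d$ and $b\ge1$. Moreover, $\rho(k;b)=0$ for $k>dL+2d$.*

**Proof:** Take two sets in $\mathfrak R_p(b)$ at distance at least $k$. Replace each cube by the half-open cube with the same lower corner and a side longer by $2$. The enlarged sets $S_1,S_2$ are at distance at least $k-2d\ge k/2$, and their cubes have volume at most $3^db$.

It suffices to bound $\mathrm{Cov}(f_1,f_2)$, where $f_l$ is a bounded function of the restriction of $X$ to $S_l\times\mathbb T$, with mean zero and variance one. If $k>dL+2d$, no particle meets both sets, and $f_1,f_2$ are independent. Assume from now on that $k\le dL+2d$.

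Put $F_l=E(f_l\mid\Pi)$. Conditional independence gives $\mathrm{Cov}(f_1,f_2)=\mathrm{Cov}(F_1,F_2)$. The $l$-*trace* of $\zeta$ is $E_\zeta\cap(S_l\times\mathbb T)$. Call it *large* if its volume is at least $V$, and *small* otherwise. Let $\bar F_l$ be the conditional expectation of $F_l$ given the particles with large $l$-trace. It depends only on their $l$-traces.

*Small traces.* Fix $l$. Let $g_\zeta$ be $V^{-1/2}$ times the indicator of the trace, so that $\|g_\zeta\|_2\le1$ for a small trace. Put $e_\zeta=\exp\{W(g_\zeta)-\|g_\zeta\|_2^2/2\}-1$. By the Cameron–Martin formula, $D_\zeta F_l=E(f_le_\zeta\mid\Pi)$. For two small traces,
$$0\le E(e_\zeta e_{\zeta'})=e^{\langle g_\zeta,g_{\zeta'}\rangle}-1\le2\langle g_\zeta,g_{\zeta'}\rangle.$$
By Lemma 4.1(i), the particles covering any given point have $\mu$-measure at most $\delta_0$. Therefore $\int\langle g_\zeta,g_{\zeta'}\rangle\mu(d\zeta')\le\delta_0$. Schur's test bounds the norm of the Gram operator of the $e_\zeta$ by $2\delta_0$, and so
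$$\int_{\text{small}}(D_\zeta F_l)^2\mu(d\zeta)\le2\delta_0\,E(f_l^2\mid\Pi).$$
Apply the Poincaré inequality conditionally on the particles with large trace. It gives $E(F_l-\bar F_l)^2\le2\delta_0$.

*Large traces.* Let $\mathcal H_l\subset L^2(\mu)$ be the closed subspace of functions of the $l$-trace that vanish on small traces. Apply Lemma 4.1(iii) to $S_1-y$ and $S_2-y$ for fixed $(y,u)$, and then integrate. This shows that the product of the projections onto $\mathcal H_1$ and $\mathcal H_2$ has norm at most
$$\rho_1=\min\{1,\ J^{-1}(k/2)^{-\tau}(3^db)^\theta\}.$$
The kernel $ED^j\bar F_l$ belongs to $\mathcal H_l^{\otimes j}$. For these tensor powers the corresponding norm is at most $\rho_1^j\le\rho_1$. The Fock space identity therefore gives $|\mathrm{Cov}(\bar F_1,\bar F_2)|\le\rho_1$.

Altogether, $|\mathrm{Cov}(f_1,f_2)|\le\rho_1+2\sqrt2\,L^{-\tau-1}$. Since $k\le dL+2d$, this is at most $k^{-\tau}b^\theta$ for large $J$. $\square$

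#### Proof of Theorem 3.1

*Step 1: scales.* In the three ranges that define $\varphi$, start respectively from
$$(x_0,x_1)=(0,1-\beta),\qquad(0,1/2),\qquad(2\beta-1,\beta).$$
In each case $x_1^2-x_0^2=\varphi(\beta)$. After increasing $x_1$ slightly, we can find $\varphi'$ and $\eta>0$ such that $x_0<x_1<1$ and
$$x_1+\min\{x_1,\beta\}-x_0>1+3\eta,\qquad x_1^2-x_0^2<\varphi',\qquad \frac{d^2a\varphi'}{2\log2}<\Gamma. \tag{4.3}$$

For $N$ a power of two, let $\mathcal I_N=\{n:N/2<\lambda_n^d\le N\}$. For infinitely many $N$,
$$\log|\mathcal I_N|\ge a\varphi'(\log N)^2/(2\log2).$$
Indeed, otherwise summing the sizes of these sets would contradict the last inequality in (4.3). For such $N$, take $V=N^{x_0}$ and $L^d\asymp N^{x_1}$. Lemma 4.1(ii) gives
$$|\mathcal I_N|\,\nu(P_0)\to\infty. \tag{4.4}$$

*Step 2: separating the grids.* Kronecker's theorem states the following for finitely many reals $\vartheta_j,y_j$. If every integer relation $\sum m_j\vartheta_j=0$ implies $\sum m_jy_j\in\mathbb Z$, then a real $\omega'$ can be chosen with all $\omega'\vartheta_j$ arbitrarily close to $y_j$ modulo one.

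By the assumption on $c_1$, an integer relation $\sum m_nh_n+c_1\sum m_n'h_n=0$ forces $\sum m_n'h_n=0$. So we can make $\omega'h_n$ close to $0$ and $\omega'c_1h_n$ close to $h_n$, modulo one, for all $n\in\mathcal I_N$. Only finitely many sites are involved, and their first coordinates have the form $(i+c_1)h_n$. Hence $\omega's_1$ can be made arbitrarily close to $h_n$ modulo one, for all $s\in\mathcal S_n$ and $n\in\mathcal I_N$.

For large $N$, these $h_n$ lie in $(0,1/2)$. Take $T=2/\min|h_n-h_{n'}|$, the minimum being over distinct members of $\mathcal I_N$. Put $u_n=Th_n$ and $\omega=T\omega'$. The points $u_n\in\mathbb T$ are at least $2$ apart, and we may arrange that $\omega s_1$ is within $1/8$ of $u_n$ for all $s\in\mathcal S_n$. The sets
$$\mathcal E_n=\{(P_0,y,u):y\in[0,1)^d,\ |u-u_n|\le1/8\},\qquad n\in\mathcal I_N,$$
are disjoint, and each has measure $\nu(P_0)/4$.

Adding a particle $\zeta\in\mathcal E_n$ increases every $\Xi(s)$ by an amount in $[0,1]$. The increase is zero outside $(-1,L+1)^d$. It is at least $V^{-1/2}/2$ on $\mathcal S_n\cap[1,L-1)^d$.

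*Step 3: the field.* Choose large values $N_1<N_2<\cdots$ as in Step 1, with $2^r\le\log N_r$. Let $\Xi_r$ be independent fields built for these values, with Poisson processes $\Pi_r$. Let $U(s)=W_0(s+[0,1)^d)$, where $W_0$ is a further independent white noise. Define
$$Z(s)=U(s)+\sum_{r\ge1}2^{-r}\tanh\Xi_r(s).$$
The series converges uniformly, so $Z$ has continuous paths. It is stationary, and $Z(0)$ has a density. By Lemma 4.2 and (F1), the whole vector field $(U,\Xi_1,\Xi_2,\dots)$ satisfies $\rho(k;b)\le\text{const.}\,k^{-\tau}b^\theta$.

*Step 4: the effect of one particle.* Fix $r$, $N=N_r$, $n\in\mathcal I_N$ and $\zeta\in\mathcal E_n$. The constants below do not depend on these choices. Let $Z^\zeta$ be the field obtained by adding $\zeta$ to $\Pi_r$. Then $Z^\zeta\ge Z$ everywhere.

The density of $U(s)$ is bounded below on $[-1,1]$. Also $P(|\Xi_r(s)|\le2)\ge1/2$, because the Gaussian part of $\Xi_r(s)$ is standard and the nonnegative Poisson part has mean at most $\delta_0$. Conditioning on everything but $U$ therefore gives
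$$P(Z^\zeta(s)\le0)\le G(0)-\text{const.}\,V^{-1/2}/\log N,\qquad s\in\mathcal S_n\cap[1,L-1)^d. \tag{4.5}$$

Write $L_-=\min\{L,\ell_n\}$ and $L_+=\max\{L,\ell_n\}$, and put
$$S_t=h_n^d\sum_{s\in t+\mathcal B_0}\big(1\{Z^\zeta(s)\le0\}-G(0)\big).$$
Let $\mathcal T'$ consist of the $t\in h_n\mathbb Z^d$ for which $t+[0,\ell_n)^d$ overlaps $[1,L-1)^d$ in length at least $L_-/2$ in every coordinate. Since $L_+=o(\lambda_n)$, for large $r$ we have $\mathcal T'\subset\mathcal T_n$ and $|\mathcal T'|/|\mathcal T_n|\ge\text{const.}\,L_+^d/N$. By (4.5),
$$ES_t\le-4\Delta\quad\text{for }t\in\mathcal T',\qquad\text{where }\Delta=\text{const.}\,L_-^dV^{-1/2}/\log N.$$
Let $\mathcal T''\subset\mathcal T_n$ consist of the translates whose blocks miss $(-1,L+1)^d$. It contains at least half of $\mathcal T_n$, and $ES_t=0$ on it.

By (4.3), for large $r$,
$$\Delta^2(L/L_-)^d\ge N^{1+3\eta}. \tag{4.6}$$
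Since $L/L_-=L_+/\ell_n$ and $L_+^d\le N$, this implies $\ell_n^d=o(\Delta^2)$. The mixing bound for the vector field, with $\tau>d$, gives $\mathrm{Var}\,S_t\le\text{const.}\,\ell_n^d$.

Chebyshev's and Markov's inequalities now show the following with probability $1-o(1)$, uniformly in $n$ and $\zeta$. We have $S_t\le-3\Delta$ on at least half of $\mathcal T'$, and $S_t\ge-\Delta$ on at least half of $\mathcal T''$. On that event, two independently resampled full-block sums satisfy
$$P_*(|S^*-S^{**}|\ge\Delta)\ge\text{const.}\,L_+^d/N. \tag{4.7}$$

*Step 5: conclusion.* Let $\mathcal E=\bigcup_{n\in\mathcal I_N}\mathcal E_n$. Call a particle of $\Pi_r\cap\mathcal E_n$ *successful* if the $n$-th sample of the actual field $Z$ satisfies (4.7). By the Mecke formula and Step 4, the expected number of unsuccessful particles in $\mathcal E$ is $o(\mu(\mathcal E))$. By (4.4), $\Pi_r(\mathcal E)/\mu(\mathcal E)\to1$ in probability. So a successful particle exists with probability tending to one. Consequently, with probability one, (4.7) holds for infinitely many $n$.

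Fix such a realization, and suppose that the laws of $\xi_n^*(0)$ are tight. Let $X_k$ be the difference of two independent resamples of the $k$-th block sum, divided by $N^{1/2+\eta}$. Along these $n$, we have $\sum_kX_k\to0$ in $P_*$-probability. Each $E_*\cos(uX_k)$ lies in $[0,1]$, so
$$\sum_kE_*(1-\cos uX_k)\le-\log\prod_kE_*\cos(uX_k)\to0$$
uniformly for $u\in[0,1]$. Integrating over $u$ gives $\sum_kE_*\min\{1,X_k^2\}\to0$.

On the other hand, there are at least $\text{const.}\,N/\ell_n^d$ full blocks. By (4.7) and (4.6),
$$\sum_kE_*\min\{1,X_k^2\}\ge\text{const.}\,(L/L_-)^d\min\{1,\Delta^2N^{-1-2\eta}\}\ge\text{const.}$$
This contradiction proves the theorem. $\square$

### 4.2 Proof of Theorem 3.2

Here $a>1$. Replacing $Z$ by $G(Z)$, we assume that the marginal law is uniform on $[0,1]$.

Fix a multiple $m$ of $d$, and let $B$ run through large powers of two. The letter $C$, with or without a subscript, denotes a constant depending only on $d,\tau,\theta$. In particular, **it does not depend on $m$**. How large $B$ must be may depend on $m$. Put
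$$N=B^m,\qquad\Lambda=a(\log B)^2/(2\log2).$$

A box of *level* $0$ is a translate of $[0,1)^d$. A box of level $i+1$ is a row of $B$ consecutive boxes of level $i$, called its *children*, along coordinate $1+(i\bmod d)$. A box of level $i$ has volume $B^i$, and it is a cube when $d$ divides $i$. Let $Q^+$ be the box with the same lower corner as $Q$ and doubled sides.

Split the children $Q'$ of a box of level $i+1$ into three classes according to their position modulo $3$. Put $\sigma=B^{\lfloor i/d\rfloor}$. Within a class, the boxes $(Q')^+$ before and after any cut lie in two cubes of side $2B\sigma$ at distance $\sigma$. By (A.2), their mixing coefficient is at most
$$\alpha_i\equiv\min\{1,B^{\tau+1-ai}\}. \tag{4.8}$$

#### Lemmas for Counting Large Sums

There are too many grids for a union bound. Instead, we count the statistics that are large on a box and follow this count through the levels.

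**Lemma 4.3** *For each $e\ge0$ there is a $K$ such that the following holds for large $B$, with $\alpha=B^{-e}$. Let $A_1,\dots,A_r$, $r\le B$, be random subsets of a finite set. Suppose that $(A_1,\dots,A_i)$ and $(A_{i+1},\dots,A_r)$ have mixing coefficient at most $\alpha$ for every $i$. Suppose also that, for some real $M\ge0$ and all $i,j$,*
$$P(j\in A_i)\le B^{-4},\qquad P(|A_i|>M)\le\epsilon\le B^{-4}.$$
*Let $D_k$ be the set of elements lying in at least $2^k$ of the $A_i$. Then, for integers $0\le k\le\log_2B$,*
$$P\big(|D_k|>MB^K(B^8\alpha)^k\big)\le B\epsilon\,1\{k<K\}+B^3\alpha.$$

**Proof:** We may assume $\alpha\le B^{-3}$. Put $k_0=\lceil2e\rceil$. For nonnegative numbers $x_l$,
$$x_0\le B^{-2},\quad x_{l+1}\le B(x_l^2+\alpha)\quad\Longrightarrow\quad x_l\le3B\alpha\ \text{ for }l\ge k_0. \tag{4.9}$$
Indeed, induction gives $x_l\le2B^{-2}$, and hence $x_{l+1}\le(2/B)x_l+B\alpha$.

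Next, let $A,A'$ be random sets of size at most $M'$, with mixing coefficient at most $\alpha$. The bilinear form $\mathrm{Cov}(f(A),g(A'))$ is bounded by $4\alpha\|f\|_\infty\|g\|_\infty$. Grothendieck's inequality extends this bound to inner products of Hilbert space valued $f,g$, at the cost of a factor less than $2$. Applied to the indicator vectors of the sets, it gives
$$E|A\cap A'|\le\sum_jP(j\in A)P(j\in A')+8\alpha M'. \tag{4.10}$$

For an interval $R\subset\{1,\dots,r\}$, define $D_k(R)$ using only the $A_i$ with $i\in R$. Then
$$D_{k+1}(R)\subset\bigcup\big(D_k(R_1)\cap D_k(R_2)\big), \tag{4.11}$$
where the union is over the cuts of $R$ into consecutive intervals $R_1,R_2$. We use this inclusion three times.

First, apply (4.9) to $x_k=\max_{j,R}P(j\in D_k(R))$. It shows that $P(j\in D_k(R))\le3B\alpha$ for $k\ge k_0$.

Second, put $M_k=BM(B^8\alpha)^{k-k_0}$ for $k\ge k_0$. Outside an event of probability at most $B^{-3}$, all $|D_{k_0}(R)|$ are at most $M_{k_0}$. Let $\tilde D_k(R)$ equal $D_k(R)$ if its size is at most $M_k$, and be empty otherwise. By (4.10),
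$$E|\tilde D_k(R_1)\cap\tilde D_k(R_2)|\le4B\alpha M_k.$$
There are at most $B^3$ pairs of consecutive intervals. By Markov's inequality, the sum of their intersection sizes exceeds $M_{k+1}$ with probability at most $4B^{-4}$. Iterating with (4.11), we get for $k_0\le k\le\log_2B$
$$P\big(\max_R|D_k(R)|>M_k\big)\le B^{-3}+4B^{-4}\log_2B\le B^{-2}.$$

Third, for $k\ge2k_0$, apply (4.9) and (4.11) to
$$x_l=\max_RP\big(|D_{k-k_0+l}(R)|>B^lM_{k-k_0}\big).$$
This gives $P(|D_k|>B^{k_0}M_{k-k_0})\le3B\alpha$. For $k<2k_0$, we simply use $P(|D_k|>BM)\le B\epsilon$. The lemma follows with $K=2k_0(1+e)+1$. $\square$

Let $Y_j$ be a family of at most $M$ random signed measures. Write
$$\mathcal N(Q,y)=\#\{j:|Y_j(Q)|>B^y\}.$$

**Lemma 4.4** *Fix $0\le i_0\le m$, $q\ge1$, $C_1\ge\tau+a+5$ and functions $f,H_0$. For each box $Q$ of level $i\in[i_0,m]$, suppose that $Y_j(Q)$ is $\mathcal F(Q^+)$-measurable and that the following hold.*

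*(a) $|Y_j(Q)|^q\le B^{(1+a)i+1}$.*

*(b) If $i<m$ and $y\ge f(i+1)-1$, then $P(|Y_j(Q)|>B^y)\le B^{-4}$ and $C_1+i-qy\le-5$.*

*(c) If $i=i_0$, then $P(\mathcal N(Q,y)>Me^{-\Lambda H_0(y)})\le B^{C_1+i_0-qy}$ for all $y$.*

*Put $\chi_{i_0}=H_0$. For integers $x>i_0$, put $\chi_x(y)=0$ if $y\le f(x)$, and $\chi_x(y)=\infty$ otherwise. Define*
$$H(i,y)=\inf\{\chi_x(y-z)+(x+z)^2-x^2:\ x\in\{i_0,\dots,i\},\ 0\le z\le i-x\}.$$
*Then, for large $B$, every such $Q$ and every $y$,*
$$P\big(\mathcal N(Q,y+1)>Me^{-\Lambda(H(i,y)-Cm)}\big)\le B^{C_1+1+i-qy}.$$

**Proof:** Put $\kappa=3(1+\log_2B)$ and $g=i-i_0$. We prove by induction that
$$P\Big(\#\{j:|Y_j(Q)|>\kappa^gB^y\}>Me^{-\Lambda(H(i,y)-Cg)}\Big)\le\kappa^{2g}B^{C_1+i-qy}. \tag{4.12}$$
This suffices because $\kappa^{2m}\le B$. The case $i=i_0$ is (c).

Let $Q$ have level $i+1$. If $y\le f(i+1)$, then $H(i+1,y)\le0$ and the claim is trivial. If $qy>(1+a)(i+1)+1$, the count is zero by (a). Assume that neither case holds.

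Suppose that $|Y_j(Q)|>\kappa^{g+1}B^y$. Then, for some class and some $k\le\log_2B$, at least $2^k$ children in the class satisfy
$$|Y_j(Q')|>\kappa^gB^{y-u},\qquad u=k/\log_2B\in[0,1]. \tag{4.13}$$
Otherwise, order each class by absolute value. Each group of ranks $2^k,\dots,2^{k+1}-1$ would contribute at most $\kappa^gB^y$, and there are at most $\kappa$ groups in all.

For each class and each $k$, apply Lemma 4.3 to the sets of $j$ satisfying (4.13). Its hypotheses follow from (4.8), (b) and (4.12), with $\epsilon=\kappa^{2g}B^{C_1+i-q(y-u)}$. Since $qy\le(1+a)(i+1)+1$, we have $B^3\alpha_i\le B^{C_1+i+1-qy}$. The total exceptional probability is therefore at most
$$\kappa(2^{qK}+1)\kappa^{2g}B^{C_1+i+1-qy}\le\kappa^{2g+2}B^{C_1+i+1-qy}.$$

It remains to bound the count outside the exceptional events. By (4.8), $(B^8\alpha_i)^k\le e^{-\Lambda(2iu-C')}$, where $C'=2(\tau+9)/a$. Replacing $z$ by $z+u$ in the definition of $H$ gives
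$$H(i+1,y)\le H(i,y-u)+2iu+1.$$
Finally, $\kappa B^K\le e^\Lambda$. These three bounds prove (4.12) at level $i+1$, with $C=C'+2$. $\square$

A *grid sum* is a random signed measure of the form
$$S(Q)=h^d\sum_{s\in A\cap Q}\big(1\{Z(s)\in I\}-|I|\big),$$
where $h\le1$, $A$ is a subset of a translate of $h\mathbb Z^d$, and $I\subset[0,1]$ is an interval. On a box of level $i$, $|S(Q)|\le2^dB^i$. The covariance of two indicators is at most $\min\{|I|,\text{const.}\|s-s'\|^{-\tau}\}$ in absolute value. Summation gives
$$ES(Q)^2\le\text{const.}\,|I|^{\gamma_0}\,h^d\,\#(A\cap Q),\qquad\gamma_0=1-d/\tau. \tag{4.14}$$
With $\inf\emptyset=\infty$, define
$$H_1(i,y)=\inf\{x_1^2-x_0^2:\ 0\le x_0\le x_1\le i,\ x_1-x_0/2\ge y\}.$$

**Lemma 4.5** *Let $Q$ have level $i\le m$, and let $B$ be large.*

*(i) Every grid sum satisfies $\|S(Q)\|_{2a}\le B^{C+i/2}$.*

*(ii) For every family of at most $M$ grid sums and every $y$,*
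$$P\big(\mathcal N(Q,y)>Me^{-\Lambda(H_1(i,y-C)-Cm)}\big)\le B^{C+i-(1+a)y}.$$

**Proof:** (i) Let $U,V$ be bounded, let $V'$ be a copy of $V$ independent of $U$, and let $g$ be twice continuously differentiable. Hoeffding's identity states that
$$Eg(U+V)-Eg(U+V')=\iint g''(u+v)\,\mathrm{Cov}(1\{U>u\},1\{V>v\})\,du\,dv.$$
In one class of children of level $i$, replace the sums by independent copies, one at a time, starting with the last. Use the identity with $g(x)=|x+w|^{2a}$, where $w$ is the sum of the copies already introduced. By (4.8), the $2a$-th absolute moment changes in total by at most $\text{const.}\,B\alpha_iB^{2a(i+1)}\le B^{C+ai}$.

Let $\mu_i$ be the supremum of $B^{-i/2}\|S(Q)\|_{2a}$ at level $i$. The Marcinkiewicz–Zygmund inequality for the independent copies gives $\mu_{i+1}\le C\mu_i+B^C$. Since $\mu_0\le2^d$ and $m$ is fixed, (i) follows.

(ii) Apply Lemma 4.4 with $i_0=0$, $q=1+a$ and $f(i)=i/2+C_2$, where $C_2$ is large. Take $H_0(y)=0$ for $y\le f(0)$, and $H_0(y)=\infty$ otherwise. Conditions (a) and (c) follow from the bound on $|S(Q)|$. Condition (b) follows from (4.14) and $q>2$. Taking $x_0=x$ and $x_1=x+z$ shows that $H(i,y)\ge H_1(i,y-C_2)$. $\square$

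#### Lemmas for the Block Sums

The next lemma identifies the constant.

**Lemma 4.6** *If $0\le x_0\le x_1\le b\le\beta$, $w\ge0$ and $2x_1-x_0+w\ge1$, then*
$$x_1^2-x_0^2+(b+w)^2-b^2\ge\varphi(\beta). \tag{4.15}$$

**Proof:** The left side is at least $(x_1+w)^2-x_0^2$. If $x_1\le1/2$, this is at least
$$(1-x_1+x_0)^2-x_0^2\ge(1-x_1)^2=\varphi(x_1).$$
If $x_1>1/2$, put $z=x_1-x_0$ and $g(z)=z(2x_1-z)$. On $[0,x_1]$, the function $g$ increases with slope at most $2x_1$. Since $z+w\ge1-x_1$, the left side of (4.15) is at least
$$g(z)+2x_1w\ge g(1-x_1)=(1-x_1)(3x_1-1)\ge\varphi(x_1).$$
In both cases, $\varphi(x_1)\ge\varphi(\beta)$. $\square$

Write $v=\ell_n^d$ and
$$S_{kt}(I)=h_n^d\sum_{s\in t+\mathcal B_k}\big(1\{Z(s)\in I\}-|I|\big),\qquad S_k^*(I)=S_{kt_k^*}(I).$$

**Lemma 4.7** *Under the assumptions of Theorem 3.2, there is an $\epsilon>0$ such that the following holds almost surely for all large $n$. For all $k\in\mathcal K_n$ and all intervals $I\subset[0,1]$,*
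$$\max_{t\in\mathcal T_n}|S_{kt}(I)|\le\lambda_n^{d/2-\epsilon},\qquad|\mathrm{Var}_*S_k^*(I)-ES_{k0}(I)^2|\le v\lambda_n^{-\epsilon}.$$

**Proof:** *Step 1: parameters.* Choose $\varphi_0<\varphi_1<\varphi(\beta)$ with $\Gamma<d^2a\varphi_0/(2\log2)$. By Lemma 4.6 and compactness, there is an $\eta>0$ such that the left side of (4.15) is at least $\varphi_1$ whenever
$$0\le x_0\le x_1\le b+\eta,\quad0\le b\le\beta+\eta,\quad0\le w\le1,\quad2x_1-x_0+w\ge1-\eta. \tag{4.16}$$
Put $q=(1+a)/2>1$ and $\gamma=(a-1)/(2a)$. Since $1-\beta^2\ge\varphi(\beta)$, we can choose $0<\delta<\min\{\eta,\gamma_0\}$ with
$$q(1-\delta)>1,\qquad(1-\delta)^2-(\beta+\delta/\gamma)^2>\varphi_1. \tag{4.17}$$
Then take $m$ sufficiently large.

Consider the indices $n$ with $(B/2)^m<\lambda_n^d\le B^m=N$. For large $B$, there are at most $e^{\varphi_0m^2\Lambda}$ of them. Group them by the least multiple $i_0$ of $d$ such that $B^{i_0}\ge v$. Then $B^{i_0}\le B^dv$ and $i_0\le\beta m+d+1$. There are boundedly many groups, so we fix one. A centered cube $Q_0$ of level $m$ contains all the sets $\mathcal T_n$.

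*Step 2: discretization.* Until Step 5, we consider only intervals $I$ that are unions of cells $(j/N,(j+1)/N]$.

Suppose that distinct $t,t'\in\mathcal T_n$ are within sup-distance $1/N$, so that $h_n\le1/N$. Then $t+\mathcal B_k$ and $t'+\mathcal B_k$ differ only within $1/N$ of a translate of the boundary of $R_n$ or of a block. By (A.3),
$$|S_{kt}(I)-S_{kt'}(I)|\le\text{const.}\,\lambda_n^{d-1}/N\le1.$$
Thus, in each cube $Q\subset Q_0$ of level $i_0$, we can replace $\mathcal T_n\cap Q$ by a net of at most $N^{d+1}$ points, with an error of at most one.

All the families below, including their net indices, have size at most $M=B^{\text{const.}}e^{\varphi_0m^2\Lambda}$. For $m$ large, and then $B$ large,
$$Me^{-\Lambda(\varphi_1m^2-Cm)}<1,\qquad B^{C+m-q(1-\delta)m}\le B^{-1}. \tag{4.18}$$

*Step 3: individual blocks.* For $t$ in a cube $Q$ of level $i_0$, all the sets $t+\mathcal B_k$ lie in $Q^+$, and hence in one box of level $i_0+d$. Apply Lemma 4.5(ii) to the sums indexed by $n,k,I$ and the net points, with $y=(1-\delta)m/2$. Dividing the variables by $m$ and using (4.16) with $b=i_0/m$ and $w=0$, we get $H_1(i_0+d,y-C)\ge\varphi_1m^2$.

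Now sum over the $B^{m-i_0}$ cubes that tile $Q_0$, and use (4.18). With probability at least $1-B^{-1}$,
$$|S_{kt}(I)|\le N^{(1-\delta)/2}+1\quad\text{for all }n,k,t,I. \tag{4.19}$$

*Step 4: bootstrap moments.* Let $g(x)$ be either $x^2$ or $\sqrt v\,x$. For $j=(n,k,I,g)$, put
$$Y_j(Q)=v^{-1}h_n^d\sum_{t\in\mathcal T_n\cap Q}\big[g(S_{kt}(I))-Eg(S_{kt}(I))\big].$$
We verify the hypotheses of Lemma 4.4, with $q$ as in Step 1. Measurability holds because $\ell_n\le B^{i_0/d}$. Since $|S_{kt}(I)|\le v$, we have $|Y_j(Q)|\le2^{d+1}B^{2i}$ at each level $i\ge i_0$. This gives (a).

For (c), let $Q$ have level $i_0$. Then
$$|Y_j(Q)|\le2^dB^d\Big(\max_{t\in\mathcal T_n\cap Q}S_{kt}(I)^2+\text{const.}\,B^{i_0}\Big).$$
If $y\ge i_0+d+2$ and $|Y_j(Q)|>B^y$, some net point therefore has $|S_{kt}(I)|>B^{(y-d-1)/2}$. Lemma 4.5(ii) gives (c), for a suitable $C_1$, with
$$H_0(y)=H_1(i_0+d,\ y/2-C)-Cm.$$
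For smaller $y$, we have $H_0(y)\le0$, and (c) is trivial.

For (b), a box $Q$ of level $i$ consists of $r=B^{i-i_0}$ cubes $Q'$ of level $i_0$. By Lemma 4.5(i), $\|Y_j(Q')\|_a\le A\equiv B^{C+i_0}$. If two such cubes are $l\ge3$ lattice steps apart in the sup-norm, their variables have mixing coefficient at most $\text{const.}(l-2)^{-\tau}$. These bounds are summable over $\mathbb Z^d$. Truncate each $Y_j(Q')$ at $AT$, where $T=r^{1/(2a)}$. Bounding the centered truncated part in $L^2$ and the centered remainder in $L^1$ gives
$$E|Y_j(Q)|\le\text{const.}\,A\,(T\sqrt r+rT^{1-a})\le B^{C+i-\gamma(i-i_0)}.$$
Also $q(1-\gamma)=(1+a)^2/(4a)\ge1$. Hence (b) holds with $f(i)=i-\gamma(i-i_0)+C_3$, for $C_3$ large.

We apply Lemma 4.4 to $Q_0$ with $y=(1-\delta)m-1$. In the infimum defining $H(m,y)$, the terms with $x=i_0$ are at least $\varphi_1m^2-Cm$. This follows from (4.16) with $b=i_0/m$ and $w=z/m$. A finite term with $x>i_0$ has $y-z\le f(x)$ and $x+z\le m$. These two inequalities imply
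$$x+z\ge(1-\delta)m-C,\qquad x\le(\beta+\delta/\gamma)m+C.$$
By (4.17), such a term is also at least $\varphi_1m^2-Cm$.

So by (4.18), with probability at least $1-B^{-1}$, every $|Y_j(Q_0)|$ is at most $N^{1-\delta}$. By stationarity, and since $h_n^d|\mathcal T_n|\asymp N$, this means that
$$|E_*S_k^*(I)^2-ES_{k0}(I)^2|\le\text{const.}\,vN^{-\delta},\qquad|E_*S_k^*(I)|\le\text{const.}\sqrt v\,N^{-\delta}. \tag{4.20}$$

*Step 5: all intervals.* The exceptional probabilities are summable over powers of two $B$. Thus (4.19) and (4.20) hold eventually, almost surely.

An arbitrary interval differs from an interval made of cells by parts of at most two cells. If $I'$ is contained in a cell $I''$, then $|S_{kt}(I')|\le|S_{kt}(I'')|+v/N$. By (4.14) and (4.20), the right side has $L^2$ norm at most $\text{const.}\sqrt v\,N^{-\delta/2}$, both under $P$ and under resampling of $t$. The lemma follows for any $\epsilon<d\delta/2$. $\square$

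#### Proof of Theorem 3.2

Fix a realization for which Lemma 4.7 holds. The increment of $\xi_n^*$ over an interval $I$ is
$$\xi_n^*(I)=\frac{\lambda_n^{d/2}}{h_n^d|\mathcal S_n|}\sum_{k\in\mathcal K_n}\big(S_k^*(I)-E_*S_k^*(I)\big).$$
Its normalized summands are independent under $P_*$ and bounded by $\text{const.}\,\lambda_n^{-\epsilon}$.

*Finite-dimensional distributions.* Let $r_I(s)=\mathrm{Cov}(1\{Z(0)\in I\},1\{Z(s)\in I\})$. This function is continuous by (A.1), and it is $O(\|s\|^{-\tau})$ by (A.2). For a full block, dominated convergence gives
$$v^{-1}ES_{00}(I)^2=h_n^d\sum_{s\in h_n\mathbb Z^d}r_I(s)\prod_{i=1}^d(1-|s_i|/\ell_n)_+\to\int r_I(s)\,ds.$$
The other blocks are negligible by (4.14) and Lemma 4.7. Hence $\mathrm{Var}_*\xi_n^*(I)\to|R_0|^{-1}\int r_I$ for every $I$. Polarization gives the covariances, and Lindeberg's theorem gives the finite-dimensional limits.

*Tightness.* By (4.14), Lemma 4.7 and Rosenthal's inequality for independent variables, for each $r\ge2$,
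$$E_*|\xi_n^*(I)|^r\le\text{const.}\,(|I|^{\gamma_0}+\lambda_n^{-\epsilon})^{r/2}. \tag{4.21}$$
Take a regular partition of $[0,1]$ with mesh of order $\lambda_n^{-\epsilon}$. For $r\gamma_0>2$, (4.21) and Kolmogorov's criterion show that the linear interpolants of $\xi_n^*$ on this partition are tight in $C[0,1]$.

Refine the partition by $O(\lambda_n^d)$ quantiles of $E_*F_n^*$, so that each open cell has $E_*F_n^*$-mass at most $\lambda_n^{-d}$. For $u$ in such a cell $(u',u'')$, monotonicity gives
$$\xi_n^*(u')-\lambda_n^{-d/2}\le\xi_n^*(u)\le\xi_n^*(u''-)+\lambda_n^{-d/2}.$$
The interpolation error is therefore at most $\lambda_n^{-d/2}+2\max|\xi_n^*(I)|$, where the maximum runs over $O(\lambda_n^d)$ intervals of length $O(\lambda_n^{-\epsilon})$. These intervals are nonrandom under $P_*$. For large $r$, (4.21) and a union bound show that the error tends to zero in $P_*$-probability. This proves weak convergence to a continuous version of $\mathcal W$. $\square$

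### 4.3 Proofs of the Corollaries

For Corollary 3.1, build $\Xi_r$ with the parameters $\tau=d+r$, $\theta=0$ and $p=r$. Since $\Gamma=\infty$, we can choose $N_r$ so large that Lemma 4.2 applies and $|\mathcal I_{N_r}|\nu(P_0)\ge r$. For any fixed $\tau$ and $p$, all but finitely many layers then satisfy $\rho(k;b)\le k^{-\tau}$ for $k\ge4d$. The remaining layers have finite range, so (F1) gives the asserted mixing rate. Steps 2, 4 and 5 of the proof of Theorem 3.1 are unchanged.

For Corollary 3.2, every subsequence has a further subsequence with $\lambda_{n_j}\ge2^j$. Relabeled by $j$, it has $\Gamma=0$, so Theorem 3.2 gives almost-sure convergence along it. This implies convergence in probability of the full sequence. $\square$
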